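# Conservative Extensions in Deontic Action Logics with Finite Vocabularies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study conservative extensions in DPL, the deontic action logic of Castro and Maibaum, whose events are atoms of a finite boolean algebra of actions. A system specification is conservative over a component if it has no new consequences in the component's language, which we take to contain infinitely many propositions. We ask how this depends on the number $k$ of further actions in the vocabulary, which no formula mentions. Unlike validity, conservativity need not stabilize: the sets of values of $k$ at which it holds are exactly the ultimately periodic sets. Conservativity in all finite vocabularies is nevertheless decidable. We prove that it is co2NEXPTIME-complete, while conservativity in one given vocabulary is $\Pi_2^{\mathrm{EXP}}$-complete. If conservativity fails at all, it fails with at most triply exponentially many further actions, and triply exponentially many may be needed.

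## 1 Introduction

Conservative extensions are a standard way of saying that a specification has been enlarged without disturbing what was already there [15]. Suppose $\varphi$ specifies a component and $\psi$ describes the rest of a system. Then $\varphi\wedge\psi$ is conservative over $\varphi$ if each of its consequences in the language of the component already follows from $\varphi$.

Castro and Maibaum introduced the deontic action logic DPL for specifying fault-tolerant systems [2]. Its vocabularies have finitely many actions, and the validity of a formula may change when an unused action is added. In [3] they bound, by the length of a formula, the number of fresh actions needed to test its validity in all vocabularies. They also place both *local* reasoning (in one vocabulary) and *global* reasoning (in all vocabularies) in PSPACE. Their motivation is that a component may later be placed in a larger system.

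The same motivation leads to a second question. Suppose we have checked that a system is conservative over a component. Does this remain true when the environment contributes more actions, and how many must we try?

Call the set of numbers $k$ for which conservativity holds with $k$ fresh actions the *spectrum*. Consequences may use the component's actions and any of an infinite supply of visible propositions (Definition 2). We prove the following results.

- The spectra are exactly the ultimately periodic subsets of $\mathbb N$ (Corollary 1). For instance, one specification with two actions and three propositions is conservative if and only if $k$ is odd. So there is no "sufficiently large" vocabulary on which to test conservativity.
- If conservativity fails for some $k$, it fails for a $k$ that is at most triply exponential in the size of the input (Theorem 2). Three exponentials are necessary (Theorem 5).
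- Local conservativity is $\Pi_2^{\mathrm{EXP}}$-complete, and global conservativity is co2NEXPTIME-complete (Theorems 3 and 4).

Two features of DPL are responsible. Events are deterministic, so a hidden action imposes a bound, proportional to $2^k$, on a number of successors. Combining such bounds yields divisibility conditions. In addition, all worlds share one set of events, so the two permission predicates can use this set as a hidden memory of exponential size.

Section 2 recalls the logic, defines the problem and discusses earlier work. Section 3 describes failures of conservativity by finite trees. Section 4 determines the spectra, and Section 5 contains the complexity results and the triply exponential example. We end with some remarks.

## 2 Background

A vocabulary has a finite non-empty set $\Delta$ of primitive actions and a set of propositions. Action terms and formulae are given by

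$$\alpha::=a\mid\alpha\sqcap\alpha\mid\alpha\sqcup\alpha\mid\overline\alpha\mid\emptyset\mid\mathbf U,$$

$$\theta::=p\mid\neg\theta\mid\theta\to\theta\mid\mathsf P(\alpha)\mid\mathsf{P_w}(\alpha)\mid[\alpha]\theta\mid\alpha=_{act}\alpha .$$

The other connectives and $\langle\alpha\rangle$ are the usual abbreviations. For a set $e$ of primitive actions, we write $e\Vdash\alpha$ if the boolean term $\alpha$ is true when exactly the members of $e$ are true.

**Definition 1 (structures).** A structure consists of:

- a set $W$ of worlds, with a valuation of the propositions;
- a non-empty set $E$ of *events*, each a non-empty subset of $\Delta$;
- transitions $w\xrightarrow{e}v$ with $e\in E$, at most one for each pair $(w,e)$;
- for each world, a set of *permitted* events.

Let $I(\alpha)=\{e\in E: e\Vdash\alpha\}$. At a world $w$:

- $[\alpha]\theta$ holds if $\theta$ holds at every $v$ with $w\xrightarrow{e}v$ and $e\in I(\alpha)$;
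- $\mathsf P(\alpha)$ holds if every event of $I(\alpha)$ is permitted at $w$;
- $\mathsf{P_w}(\alpha)$ holds if some event of $I(\alpha)$ is permitted at $w$;
- $\alpha=_{act}\alpha'$ holds if $I(\alpha)=I(\alpha')$.

Conditions I.1–I.3 of [3] serve to make each atom denote at most one event, and each event belong to some action. We have taken this as the definition. Read literally, I.2 would also prevent an event with two or more actions from being properly contained in another. The structure built from atoms in [3, Theorem 3] does not obey that restriction, and we do not impose it.

We divide the propositions into infinitely many *visible* ones and infinitely many *hidden* ones.

**Definition 2 (conservativity).** An *instance* consists of disjoint finite sets $A\neq\emptyset$ and $B$ of visible and hidden actions, a visible formula $\varphi$, and a formula $\psi$ with actions in $A\cup B$. Here a formula is *visible* if it uses only visible actions and propositions.

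Let $V_k$ be the vocabulary whose actions are those of $A\cup B$ and $k$ fresh ones, and let $\vDash_k$ denote validity in $V_k$-structures. The instance is *conservative at $k$* if, for every visible $\chi$,

$$\vDash_k\varphi\wedge\psi\to\chi\quad\text{implies}\quad\vDash_k\varphi\to\chi .$$

Otherwise it *fails at $k$*. Its *spectrum* is the set of $k\ge0$ at which it is conservative.

An instance is *locally conservative* if it is conservative at $0$. Any other given vocabulary can be treated by enlarging $B$. It is *globally conservative* if its spectrum is $\mathbb N$. As in [3], these two words refer to vocabularies. Throughout, $\xi$ denotes $\varphi\to\psi$, and $n=|A|+|B|+|\xi|$ is the size of the instance.

### 2.1 Related Logics

The closest earlier work is that of Ghilardi, Lutz, Wolter and Zakharyaschev [6], who prove that conservativity is coNEXPTIME-complete for the modal logics K and S5. Allowing $\chi$ to contain additional propositions corresponds to *strong* conservative extensions; see [7, 11]. It is known that giving $\chi$ one more symbol can destroy conservativity [11, Example 12]. Our fresh actions play a different role: $\chi$ cannot use them, and they change only the class of structures.

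Jung and Kołodziejski [8] show that modal logic over trees of a fixed outdegree at least three lacks Craig interpolation, and that interpolant existence there is coNEXPTIME-complete. Kuijer, Tan, Wolter and Zakharyaschev [9] study counting-free consequences of graded modal formulae. In these works the numerical bounds are fixed or given in the input. Here they grow with $k$, and we quantify over $k$.

Ultimately periodic sets also arise as the sets of model sizes of sentences with one unary function [4], which is a different notion of spectrum. Lemma 1 below adapts the usual bisimulation criterion for conservativity; see, for example, [12]. We use the bound of Eisenbrand and Shmonin [5] to obtain small certificates, as Kuncak and Rinard did for cardinality constraints [10].

## 3 Counterexamples to Conservativity in DPL

Fix an instance, and let $\Phi_1$ be the set of visible propositions occurring in $\xi$. The *visible part* of an event $e$ is $e\cap A$. The *observation* of a world consists of:

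- the propositions of $\Phi_1$ true there;
- the set $P^+$ of visible parts of the events permitted there;
- the set $P^-$ of visible parts of the events not permitted there.

The set $G=P^+\cup P^-$ is the same at all worlds of a structure.

**Definition 3 (sketches).** A *sketch* is a finite rooted tree in which each node carries an observation and each non-root node $u$ has a label $\gamma(u)\subseteq A$.

A *$k$-realization* of a sketch is a $V_k$-structure whose transitions form a finite tree, together with a map $f$ from worlds to nodes. The map sends the root to the root, and for every world $w$:

1. $w$ has the observation of $f(w)$;
2. if $w\xrightarrow{e}v$, then $f(v)$ is a child of $f(w)$ with label $e\cap A$;
3. every child of $f(w)$ equals $f(v)$ for some successor $v$ of $w$.

We say that $w$ lies *over* $f(w)$, and that a realization *satisfies* the formulae true at its root. A *$k$-counterexample* is a sketch that has a $k$-realization and all of whose $k$-realizations satisfy $\varphi\wedge\neg\psi$.

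By induction on formulae, the truth at $w$ of a visible formula over $\Phi_1$ depends only on the node $f(w)$. Equations are determined by $G$, and permissions by $P^+$ and $P^-$. We may therefore say that a realizable sketch satisfies such a formula. Note also that distinct children of a node require distinct events.

**Lemma 1.** An instance fails at $k$ if and only if it has a $k$-counterexample.

**Proof.** Suppose that $\chi$ witnesses failure. Unravel a model of $\varphi\wedge\neg\chi$ and cut it at the modal depth of this formula, keeping its event set. This gives a finite tree model $M$. Its observations and the visible parts of its transitions form a sketch, which $M$ realizes.

Every $k$-realization $(M',f)$ of this sketch satisfies $\varphi$. Reinterpret the visible propositions outside $\Phi_1$ at each world $w$ of $M'$ as they are interpreted at $f(w)$ in $M$. This does not affect $\psi$, and now $w$ and $f(w)$ agree on all visible formulae. Thus the root satisfies $\varphi\wedge\neg\chi$, and hence $\neg\psi$.

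Conversely, take a $k$-counterexample with root $t_0$. For $\gamma\subseteq A$, let $\hat\gamma$ be the meet of the actions in $\gamma$ and the complements of those in $A\setminus\gamma$. We have $\gamma\in P^+$ iff $\mathsf{P_w}(\hat\gamma)$ holds, and $\gamma\in P^-$ iff $\neg\mathsf P(\hat\gamma)$ holds. So the observation of a node $t$ is defined by a visible formula $o_t$.

Choose satisfiable, pairwise inconsistent boolean formulae $q_t$ in visible propositions outside $\Phi_1$. With $u$ ranging over the children of $t$, put

$$\chi_t=q_t\wedge o_t\wedge\bigwedge_u\langle\widehat{\gamma(u)}\rangle\chi_u\wedge\bigwedge_{\gamma\subseteq A}[\hat\gamma]\bigvee_{u:\gamma(u)=\gamma}\chi_u .$$

Any $k$-realization becomes a model of $\varphi\wedge\chi_{t_0}$ once $q_t$ is made true over $t$. On the other hand, the unraveling of any $V_k$-model of $\chi_{t_0}$ is a $k$-realization: send each world to the unique $t$ such that $\chi_t$ holds there. Such a model therefore falsifies $\psi$. So $\neg\chi_{t_0}$ follows from $\varphi\wedge\psi$ but not from $\varphi$. ∎

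We cannot simply cut a counterexample at the modal depth of $\xi$, because deeper nodes constrain the common set of events. One more level suffices.

**Lemma 2.** Let $d$ be the modal depth of $\xi$. If there is a $k$-counterexample, there is one of height at most $d+1$.

**Proof.** Define the *demand* of a node at $\gamma\subseteq A$ as the larger of two numbers: the number of its children labelled $\gamma$, and the number of its sets $P^+,P^-$ that contain $\gamma$. Let $\mu_t(\gamma)$ be the largest demand at $\gamma$ in the subtree rooted at $t$.

This subtree has a realization with a given event set $E$ if and only if the visible parts of $E$ form $G$ and, for each $\gamma$, at least $\mu_t(\gamma)$ events have visible part $\gamma$. Necessity is clear. For sufficiency, take one world per node. In this construction the valuation and permissions of the root may be prescribed in any way that gives it the right observation.

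For each $t$ at depth $d$, replace the proper descendants of $t$ by $\mu_t(\gamma)$ leaves labelled $\gamma$, for each $\gamma$. Give these leaves the observation of $t$. This preserves $\mu_t$. Hence a realization of either sketch can be turned into a realization of the other by rebuilding it below the worlds at depth $d$. The truth of $\xi$ at the root is unaffected. ∎

## 4 Conservativity with respect to language extension

A set $X\subseteq\mathbb N$ is *ultimately periodic* if there is $p\geq1$ such that $k\in X\Leftrightarrow k+p\in X$ for all large $k$. We first show that every such set is a spectrum, and then that there are no other spectra.

Let $a\in A$ and $b\in B$. In $V_k$ there are $2K$ possible events with visible part $\{a\}$, where $K=2^{|B|+k-1}$. Exactly $K$ of them contain $b$. An *item* of a sketch is a child of the root labelled $\{a\}$.

By *colours* we mean satisfiable, pairwise inconsistent boolean formulae in visible propositions. Fix $s\ge1$ and colours $m_1,\dots,m_{2s}$. An item with one of these colours is *marked*. Define

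$$\mathsf{Mark}=\bigwedge_{i=1}^{2s}\langle a\rangle m_i,\qquad \mathsf{Few}(\theta)=\bigwedge_{i=1}^{s+1}\langle a\sqcap b\rangle m_i\ \wedge\ [a\sqcap\overline b]\neg\theta .$$

Here $\theta$ is any boolean combination of visible propositions and of deontic predicates whose action terms hold of no possible event with visible part $\{a\}$.

**Lemma 3.** Consider a $k$-realization satisfying $\mathsf{Mark}$ in which every event containing $a$ has visible part $\{a\}$. Let $X$ be a set of unmarked items such that a world over an item $u$ satisfies $\theta$ iff $u\in X$.

1. If the realization satisfies $\mathsf{Few}(\theta)$, then $|X|<K-s$.
2. If $|X|<K-s$, it can be turned into a $k$-realization satisfying $\mathsf{Few}(\theta)$. This requires only adding events with visible part $\{a\}$, and removing or reattaching the subtrees over items.

**Proof.** (1) The items of $X$ and $s+1$ marked items need distinct events containing both $a$ and $b$. So $|X|+s+1\le K$.

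(2) Add all missing events with visible part $\{a\}$, copying their permissions from one that is present. This preserves observations and $\theta$. Keep exactly one successor of the root over each item. Attach those over $X$, and one of each colour $m_1,\dots,m_{s+1}$, by distinct events containing $b$. There are at most $2K$ items, so the remaining events suffice for the others. ∎

**Theorem 1.** Every ultimately periodic set is the spectrum of an instance with one visible action, one hidden action and modal depth at most one. No equations, deontic predicates or hidden propositions are needed.

**Proof.** Take $A=\{a\}$ and $B=\{b\}$, so that $K=2^k$. For $s\ge1$ and $g\ge0$, take colours $m_1,\dots,m_{2s},l_1,\dots,l_{2g}$ and put

$$\varphi=\mathsf{Mark},\qquad\psi=\bigvee_{J\subseteq\{1,\dots,2g\},\ |J|=g}\mathsf{Few}\Big(\bigvee_{j\in J}l_j\Big).$$

We claim that this instance fails at $k$ if and only if $K-s\in g\mathbb N$.

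Consider a $k$-realizable sketch satisfying $\varphi$, with $x_j$ items of colour $l_j$. By Lemma 3, it is a counterexample exactly when

$$\sum_{j\in J}x_j\ge K-s\quad\text{for every $J$ of size $g$.}$$

There are at most $2K$ items and at least $2s$ are marked, so $\sum_jx_j\le2(K-s)$. Considering $J$ together with its complement, we see that in a counterexample each displayed sum equals $K-s$. If $g=0$, this says that $K=s$. If $g\ge1$, exchanging one element of $J$ shows that all $x_j$ are equal, so $K-s=gx_1$.

Conversely, suppose $K-s=gx$. Take one item of each colour $m_i$ and $x$ items of each colour $l_j$, all of them leaves, with every event permitted everywhere. This sketch has $2K$ items, so it is realizable, and it is a counterexample. The claim follows.

Now take $s=2^j$ and $g=2^p-1$, where $j,p\ge0$. We have $2^k-2^j\in(2^p-1)\mathbb N$ iff $k\in j+p\mathbb N$. So the instance fails exactly on $j+p\mathbb N$.

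The complement of an ultimately periodic set is a finite union of such sets. Let $(\varphi_i,\psi_i)$ be the corresponding instances, and choose colours $\pi_i$ in new propositions. Put $\varphi=\bigvee_i(\pi_i\wedge\varphi_i)$ and $\psi=\bigvee_i(\pi_i\wedge\psi_i)$. A sketch is a counterexample for this pair exactly when, for some $i$, its root has colour $\pi_i$ and it is a counterexample for $(\varphi_i,\psi_i)$. The set of failures is therefore the required union. ∎

For example, let $s=1$ and $g=3$. The eight colours can be the valuations of three propositions. The instance fails iff $3$ divides $2^k-1$, so it is conservative exactly when the number of fresh actions is odd.

We turn to the converse. Let $k\geq2$ and $N=2^k$. The *core* of an event $e$ is $e\cap(A\cup B)$. For a set $Z$ of subsets of $A\cup B$, let $E_Z$ be the set of all possible $V_k$-events with core in $Z$. Then

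$$|E_Z|=\begin{cases}|Z|N-1&\text{if }\emptyset\in Z,\\ |Z|N&\text{otherwise.}\end{cases}$$

If $H$ is the set of cores occurring in a realization, we may enlarge its event set to $E_H$. Give each new event no transitions, and the permissions of an old event with the same core. Observations and formulae with actions in $A\cup B$ are unaffected.

The *type* of a world is the set of subformulae of $\xi$ true there. The *profile* $\Pi(t)$ of a node $t$ is the set of pairs $(H,\tau)$ such that the subtree at $t$ has a $k$-realization with event set $E_H$ and root type $\tau$. Thus a sketch is a $k$-counterexample iff the profile of its root is non-empty and contains no pair $(H,\tau)$ with $\xi\in\tau$.

A *weighted sketch* is a sketch $S$ with an integer $x_u\ge1$ at each non-root node $u$. It denotes the sketch $S[x]$ obtained by recursively taking $x_u$ copies of the subtree at $u$. The profile of a node of $S$ is that of its copies.

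To compute profiles, fix a node $t$, a non-empty set $H$ of cores, and a set $\tau$ of subformulae of $\xi$. We need three notions.

- The pair $(H,\tau)$ is *admissible* for $t$ if $\tau$ respects the boolean connectives, and some valuation and set of permitted events in $E_H$ yield both the observation of $t$ and the values that $\tau$ gives to propositions, equations and deontic predicates. For each core, it only matters whether all, none or some but not all of its events are permitted. Each core has at least three events, so admissibility does not depend on $k\geq 2$. It can be tested in time $2^{2^{O(n)}}$.
- A core $\eta\in H$ *accepts* $(u,\tau')$, for a child $u$ of $t$, if $\eta\cap A=\gamma(u)$, $(H,\tau')\in\Pi(u)$, and $\theta\in\tau'$ whenever $[\alpha]\theta\in\tau$ and $\eta\Vdash\alpha$. Let $\mathrm{Acc}(u)$ be the set of cores accepting $(u,\tau')$ for some $\tau'$.
- A *seed* is a list of at most $n$ triples $(\eta_j,u_j,\tau_j)$ in which $\eta_j$ accepts $(u_j,\tau_j)$. We require that each subformula $[\alpha]\theta\notin\tau$ has an index $j$ with $\eta_j\Vdash\alpha$ and $\theta\notin\tau_j$. Write $\sigma_u$ for the number of $j$ with $u_j=u$.

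**Lemma 4.** In a weighted sketch, $(H,\tau)\in\Pi(t)$ if and only if $(H,\tau)$ is admissible for $t$ and some seed satisfies, for all $Z\subseteq H$,

$$|\{j:\eta_j\in Z\}|+\sum_{u:\ \mathrm{Acc}(u)\subseteq Z}\max(0,x_u-\sigma_u)\ \le\ |E_Z|.\tag{1}$$

Here $u$ ranges over the children of $t$.

**Proof.** Given a realization, admissibility is clear. Choose a set of at most $n$ transitions from its root that witness all false box subformulae. They define a seed, and reach at most $\sigma_u$ copies of each child $u$. Every other copy of $u$ needs a further event of its own, with core in $\mathrm{Acc}(u)$. This gives (1).

Conversely, make one request for an event of core $\eta_j$ for each $j$. For each $u$, make $\max(0,x_u-\sigma_u)$ requests for an event with core in $\mathrm{Acc}(u)$. The events available to any family of requests form a set $E_Z$, and the left side of (1) bounds the size of the family. By Hall's marriage theorem, the requests can be met by distinct events.

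Take a root world as given by admissibility. Let the event for $j$ lead to a new realization, of type $\tau_j$, of a copy of $u_j$. Spread these over $\min(x_u,\sigma_u)$ different copies of each $u$. Let the other selected events lead to realizations of the remaining copies, with types accepted by their cores. All these realizations are taken with event set $E_H$.

Every copy is reached. The boxes in $\tau$ hold by acceptance, and the other boxes fail by the definition of a seed. Hence the root has type $\tau$. ∎

We use the following bound of Eisenbrand and Shmonin [5, Theorem 1]: a non-negative integer combination of vectors in $\{0,1\}^\delta$ is a non-negative integer combination of at most $2\delta\log_2(4\delta)$ of them.

**Lemma 5.** If an instance fails at $k\geq2$, it has a $k$-counterexample $S[x]$ in which $S$ has $2^{2^{O(n)}}$ nodes. The bound does not depend on $k$.

**Proof.** Start from a counterexample of height at most $n+1$, given by Lemmas 1 and 2. Fix a node $t$. For each triple $(H,\gamma,\Theta)$, count the children $u$ of $t$ with label $\gamma$ and $\{\tau:(H,\tau)\in\Pi(u)\}=\Theta$. By Lemma 4 with all weights one, these counts and the observation of $t$ determine $\Pi(t)$.

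There are $\delta\le2^{2^n}2^n2^{2^n}$ triples. The vector of counts is a sum of vectors in $\{0,1\}^\delta$, one for each child. We can therefore keep at most $2\delta\log_2(4\delta)$ children, with suitable positive weights, without changing $\Pi(t)$. Doing this from the leaves upward gives a weighted sketch with this outdegree, height at most $n+1$ and the same root profile. ∎

**Lemma 6.** There is a nondeterministic procedure, running in time $2^{2^{O(n)}}$, whose successful runs output systems of linear inequalities with integer coefficients in unknowns that include $N$. For $k\ge2$, the instance fails at $k$ if and only if some output has a solution in natural numbers with $N=2^k$.

**Proof.** The procedure guesses:

- a sketch $S$ within the bound of Lemma 5;
- a candidate profile for each node;
- for each non-root node $u$, one of the conditions $x_u=1,\ \dots,\ x_u=n-1,\ x_u\ge n$;
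- a truth value for each inequality (1), formed with the candidates in place of the profiles.

The inequalities are indexed by a node, a pair $(H,\tau)$, a seed and a set $Z$. For a given node and pair there are at most $(4^n|S|+1)^n$ seeds, so there are $2^{2^{O(n)}}$ inequalities in all. Since $\sigma_u\le n$, the guessed condition on $x_u$ makes $\max(0,x_u-\sigma_u)$ either a constant or $x_u-\sigma_u$. Thus each inequality is linear in $x$ and $N$.

The procedure checks that the candidates obey the equivalence of Lemma 4 under the guessed truth values. It also checks that the root candidate is non-empty and contains no pair with $\xi\in\tau$. It outputs the conditions on the weights, together with each inequality or its negation, as guessed.

If $(x,2^k)$ solves an output, induction from the leaves shows that the candidates are the true profiles of $S[x]$. So $S[x]$ is a $k$-counterexample. Conversely, the counterexample of Lemma 5 supplies correct guesses and a solution. ∎

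We also use the standard bound on generators of integer solutions [13, 14]. There is an absolute constant $c$ with the following property. If a system $Cx\le\mathbf d$ has binary size at most $L\geq2$, each of its solutions in natural numbers is the sum of one solution and finitely many solutions of $Cx\le0$, all with entries in $\{0,\dots,2^{L^c}\}$.

**Theorem 2.** The spectrum of every instance is ultimately periodic, and a finite description of it can be computed. If an instance of size $n$ fails at some $k$, it fails at some $k\le2^{2^{2^{O(n)}}}$.

**Proof.** Let $L=2^{2^{O(n)}}$ bound the sizes of the outputs in Lemma 6. Put $Q=2^{L^c}$, and let $k_0\ge2$ be least with $2^{k_0}\ge Q+Q^2$. A *certificate* consists of:

- an output system;
- a solution of it;
- between $1$ and $1+\log_2Q$ solutions of the homogeneous system, each with positive $N$-coordinate.

All entries must be natural numbers at most $Q$. Let $\nu$ be the $N$-coordinate of the solution, and $g\le Q$ the greatest common divisor of the $N$-coordinates of the homogeneous solutions. We claim that, for $k\ge k_0$,

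$$\text{the instance fails at $k$}\iff 2^k\equiv\nu\pmod g\ \text{ for some certificate.}\tag{2}$$

For the forward direction, decompose a solution with $N=2^k$ as above. Since $2^k>Q$, some homogeneous summand has positive $N$-coordinate. At most $1+\log_2Q$ of these summands already have the same gcd of $N$-coordinates, since each strict decrease at least halves a gcd. This gives a certificate.

For the reverse direction, recall that every multiple of $g$ that is at least $Q^2$ is a non-negative integer combination of any given positive integers at most $Q$ with gcd $g$. This applies to $2^k-\nu$. Adding the corresponding homogeneous solutions gives a solution with $N=2^k$.

There are finitely many certificates, they can be listed, and each sequence $2^k\bmod g$ is ultimately periodic. Each of the finitely many values $k<k_0$ can be decided by exhaustive search, by Lemmas 1 and 2. This proves the first assertion.

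Finally, each term of the sequence $2^k\bmod g$ determines the next. Every residue attained at some $k\ge k_0$ is therefore attained with $k_0\le k<k_0+g$. So the least failure, if there is one, is below $k_0+Q$. ∎

**Corollary 1.** A subset of $\mathbb N$ is the spectrum of an instance if and only if it is ultimately periodic.

## 5 Time Complexity

The class $\Sigma_2^{\mathrm{EXP}}$ consists of the languages accepted in time $2^{\mathrm{poly}(n)}$ by alternating machines with an existential phase followed by a universal phase. Their complements form $\Pi_2^{\mathrm{EXP}}$, also written $\mathrm{coNEXPTIME}^{\mathrm{NP}}$.

Our lower bounds share one construction. Each item stores exponentially many bits in its permissions. A realization stores exponentially many hidden bits in its set of events, and deontic predicates compare the two.

Fix $\ell,r\ge1$. An *address* is an element of $\{0,1\}^\ell$, read as a number below $2^\ell$. A *table* is a map from addresses to bits, read as a number below $D=2^{2^\ell}$. Let $\beta(i,i',v,v')$ be a boolean formula, where $i,i'$ have $\ell$ bits and $v,v'$ have $r$ bits. A tuple $y=(y_1,\dots,y_r)$ of tables *satisfies* $\beta$ if $\beta(i,i',y(i),y(i'))$ holds for all addresses $i,i'$.

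For instance, $y_1=0$ is expressed by $\neg v_1$. The relation $y_2\equiv y_1+1\pmod D$ is expressed, in size polynomial in $\ell$, by

$$\big(i=0\to v_1\ne v_2\big)\wedge\big(i'=i+1\to(v_1'\ne v_2'\leftrightarrow v_1\wedge\neg v_2)\big).$$

Adding the conjunct $i=2^\ell-1\to\neg(v_1\wedge\neg v_2)$ expresses $y_2=y_1+1$.

Let $A=\{a,a',z_0,z_1,a_1,\dots,a_\ell\}$, and let $B$ contain $b,h_1,\dots,h_r$. For $\epsilon\in\{0,1\}$ and an address $i$, the *cell* $C(\epsilon,i)$ is the set $\{z_\epsilon\}\cup\{a_j:i_j=1\}$. Take two $\ell$-tuples $p^0,p^1$ of visible propositions. Let $\varphi_0$ be the conjunction of:

- an equation $\mathbf U=_{act}\kappa$, of size polynomial in $\ell$, saying that the visible part of each event is $\{a\}$, $\{a'\}$ or a cell;
- $[z_0\sqcup z_1]\bot\wedge[\mathbf U][\mathbf U]\bot$;
- for $\epsilon=0,1$, the formula

$$[a']\Big(\mathsf{P_w}(z_\epsilon)\wedge\bigwedge_{j}\big((p^\epsilon_j\to\neg\mathsf{P_w}(z_\epsilon\sqcap\overline{a_j}))\wedge(\neg p^\epsilon_j\to\neg\mathsf{P_w}(z_\epsilon\sqcap a_j))\big)\Big).$$

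Consider a realizable sketch satisfying $\varphi_0$. Every child of its root is a leaf, and is either an item or a *reader*, that is, a child labelled $\{a'\}$.

A reader has two addresses $i^0,i^1$, given by $p^0,p^1$. The cells in its set $P^+$ are exactly $C(0,i^0)$ and $C(1,i^1)$. An item $u$ has two tables $x_u^0,x_u^1$, where $x_u^\epsilon(i)=1$ iff $C(\epsilon,i)\in P^+(u)$.

The sketch is *full* if every pair of addresses belongs to a reader. It is *pure* if $P^+\cap P^-=\emptyset$ at every node. With hidden propositions $q^\epsilon_j$, put

$$\mathsf{Miss}=\bigwedge_{\epsilon,j}\big([a']q_j^\epsilon\vee[a']\neg q_j^\epsilon\big)\wedge[a']\bigvee_{\epsilon,j}\neg(p_j^\epsilon\leftrightarrow q_j^\epsilon).$$

A $k$-realizable sketch satisfying $\varphi_0$ has a $k$-realization satisfying $\mathsf{Miss}$ iff it is not full: the hidden propositions name a missing pair.

Given a list of items with prescribed colours and tables, its *standard sketch* has these items and one reader for each pair of addresses. At each node, $P^+$ consists of the prescribed cells (none at the root), and $P^-$ consists of $\{a\}$, $\{a'\}$ and the other cells. This sketch is pure and full, and satisfies $\varphi_0$. It is $k$-realizable whenever $4^\ell$ and the number of items are both at most $2K=2^{|B|+k}$.

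Write $\alpha_\epsilon=z_\epsilon\sqcap b$, and let $v^\epsilon$ be the tuple of formulae $v_j^\epsilon=\mathsf{P_w}(\alpha_\epsilon\sqcap h_j)$ for $j\le r$. Define

$$\mathsf{Eq}^\epsilon_j=\mathsf P(\alpha_\epsilon\sqcap h_j)\wedge\neg\mathsf{P_w}(\alpha_\epsilon\sqcap\overline{h_j}),$$

$$\begin{aligned}\mathsf{Tab}(\beta)=[a']\Big(&\bigwedge_\epsilon\mathsf{P_w}(\alpha_\epsilon)\wedge\bigwedge_{\epsilon,j}\neg\big(v^\epsilon_j\wedge\mathsf{P_w}(\alpha_\epsilon\sqcap\overline{h_j})\big)\\&\wedge(p^0=p^1\to v^0=v^1)\wedge\beta(p^0,p^1,v^0,v^1)\Big).\end{aligned}$$

Equality of tuples abbreviates componentwise equivalence. A realization *stores* $y$ if, at every world over an item $u$ and for all $\epsilon$ and $j$, the formula $\mathsf{Eq}^\epsilon_j$ holds exactly when $x^\epsilon_u=y_j$.

**Lemma 7.** Let $T$ be a full, $k$-realizable sketch satisfying $\varphi_0$.

1. If $y$ satisfies $\beta$, some $k$-realization of $T$ satisfies $\mathsf{Tab}(\beta)$ and stores $y$.
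2. If $T$ is pure, every $k$-realization satisfying $\mathsf{Tab}(\beta)$ stores a tuple satisfying $\beta$.

**Proof.** (1) Start with any $k$-realization. Every cell belongs to $G$, by fullness, and no transition uses an event whose visible part is a cell. Replace the events with visible part $C(\epsilon,i)$ by the two events

$$e=C(\epsilon,i)\cup\{h_j:y_j(i)=1\}\qquad\text{and}\qquad e\cup\{b\}.$$

At a world over $t$, permit $e\cup\{b\}$ iff $C(\epsilon,i)\in P^+(t)$, and permit $e$ iff $C(\epsilon,i)\notin P^-(t)$. Since the cell lies in $P^+(t)\cup P^-(t)$, observations are preserved.

Over a reader with addresses $i^0,i^1$, exactly one event of $I(\alpha_\epsilon)$ is permitted, and $v^\epsilon$ evaluates to $y(i^\epsilon)$. So $\mathsf{Tab}(\beta)$ holds. Over an item $u$, the two conjuncts of $\mathsf{Eq}_j^\epsilon$ say that $y_j(i)\le x_u^\epsilon(i)$ and $x_u^\epsilon(i)\le y_j(i)$ for all $i$.

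(2) Take a reader with $i^\epsilon=i$. By purity, the events of $I(\alpha_\epsilon)$ permitted over it are exactly those with visible part $C(\epsilon,i)$. The first two conjuncts under the box in $\mathsf{Tab}(\beta)$ say that such events exist and agree on every $h_j$. Let $y^\epsilon_j(i)$ be their common value.

Readers with equal addresses give $y^0=y^1$. The last conjunct, applied to all readers, shows that this tuple satisfies $\beta$. Over an item $u$, purity says that the events with visible part $C(\epsilon,i)$ are permitted iff $x_u^\epsilon(i)=1$. So the tuple is stored, as in (1). ∎

**Theorem 3.** Local conservativity in DPL, with $A$ and $B$ part of the input, is $\Pi_2^{\mathrm{EXP}}$-complete.

**Proof.** By Lemmas 1 and 2, failure at $0$ is witnessed by a sketch of height at most $n+1$. This sketch and all its $0$-realizations have outdegree at most $2^n$, and hence size $2^{O(n^2)}$. Guess the sketch and one realization, and then check universally that every realization falsifies $\xi$. So failure is in $\Sigma_2^{\mathrm{EXP}}$.

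For hardness, let $\mathcal L\in\Sigma_2^{\mathrm{EXP}}$. There is a nondeterministic machine, running in time exponential in $|w|$, such that $w\in\mathcal L$ iff some bit string $X$ of a prescribed exponential length makes it reject $(w,X)$ on all runs.

Use the usual encoding of its computations as tilings of an exponential square, with addresses as positions. Let $y_1$ supply the bits of $X$ along the first row, and let $y_2,\dots,y_r$ spell the tile at each position. The conditions for an accepting computation on $(w,X)$ involve at most two positions at a time. They are expressed by a formula $\beta$ computable in polynomial time from $w$. Thus $w\in\mathcal L$ iff some table is the first component of no tuple satisfying $\beta$.

Add $2\ell$ unused actions to $B$ and put

$$\varphi=\varphi_0\wedge\langle a\rangle\top,\qquad\psi=\mathsf{Miss}\vee\big(\mathsf{Tab}(\beta)\wedge\langle a\rangle\mathsf{Eq}^0_1\big).$$

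If such a table exists, take the standard sketch with one item $u$ having that table as $x^0_u$. It is a $0$-counterexample by Lemma 7(2).

Otherwise, take any $0$-realizable sketch satisfying $\varphi$. If it is not full, it has a realization satisfying $\mathsf{Miss}$. If it is full, choose an item $u$, extend $x_u^0$ to a tuple satisfying $\beta$, and apply Lemma 7(1). In both cases some realization satisfies $\psi$. So the instance fails at $0$ iff $w\in\mathcal L$. ∎

**Theorem 4.** Global conservativity in DPL is co2NEXPTIME-complete.

**Proof.** With the notation of Theorem 2, a nondeterministic machine detects failure in one of three ways.

- It finds a failure at $0$ or $1$ by exhaustive search, with the size bounds in the proof of Theorem 3.
- It guesses $k$ with $2\le k<k_0$, an output of Lemma 6, and a solution with $N=2^k$. The weights in a counterexample are at most $2^{n+k}$, so they have doubly exponentially many bits.
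- It guesses a certificate and, in binary, a number $k$ with $k_0\le k<k_0+Q$. It checks the congruence in (2) by repeated squaring.

Each takes time $2^{2^{O(n)}}$, and by the proof of Theorem 2 they cover every instance that fails somewhere.

For hardness we use the following problem. We are given a finite set of tiles, horizontal and vertical compatibility relations $\mathit{Hor}$ and $\mathit{Ver}$, a tile $t_*$, and $\ell$ in unary. We ask whether the torus $\mathbb Z_D\times\mathbb Z_D$ has a tiling that uses $t_*$. This is 2NEXPTIME-hard by the torus encoding of computations in [1, Theorem 6.1.2]. The initial word used there can be enforced by new copies of its tiles, starting with $t_*$, each forcing the next as its right neighbour.

Represent the tiles by colours that exhaust all valuations. Let $r=3$, and let $\beta$ express $y_2\equiv y_1+1\pmod D$, with $y_3$ unrestricted. The *position* of an item $u$ is $(x_u^0,x_u^1)$. Write $\mathsf{At}_{j,j'}=\mathsf{Eq}^0_j\wedge\mathsf{Eq}^1_{j'}$ and put

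$$\begin{aligned}\mathsf{Err}={}&[a]\neg\mathsf{At}_{1,3}\\&\vee\bigvee_{(t,t')\notin\mathit{Hor}}\big(\langle a\rangle(\mathsf{At}_{1,3}\wedge t)\wedge\langle a\rangle(\mathsf{At}_{2,3}\wedge t')\big)\\&\vee\bigvee_{(t,t')\notin\mathit{Ver}}\big(\langle a\rangle(\mathsf{At}_{3,1}\wedge t)\wedge\langle a\rangle(\mathsf{At}_{3,2}\wedge t')\big).\end{aligned}$$

Take $\varphi=\varphi_0\wedge\langle a\rangle t_*$ and $\psi=\mathsf{Miss}\vee(\mathsf{Tab}(\beta)\wedge\mathsf{Err})$.

Given a tiling, form the standard sketch with one item at each position, coloured by its tile. It is $k$-realizable for large $k$. By Lemma 7(2), a realization satisfying $\psi$ would exhibit an empty position or two incompatible neighbours. So the sketch is a counterexample.

Conversely, a counterexample for any $k$ must be full. By Lemma 7(1), every position has an item, and any two items at neighbouring positions have compatible colours. Choose one item at each position, including an item of colour $t_*$. This gives a tiling. ∎

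We finish with a family of examples showing that the three exponentials in Theorem 2 are needed.

**Theorem 5.** For every $\ell\ge1$ there is an instance of size polynomial in $\ell$ that fails at $k$ if and only if $2\cdot3^D$ divides $k+2$, where $D=2^{2^\ell}$. Its first failure is at $k=2\cdot3^{2^{2^\ell}}-2$.

**Proof.** Let $r=2$ and $B=\{b,h_1,h_2\}$, so that $K=2^{k+2}$. Take $s=1$ and colours $m_1,m_2,l_1,\dots,l_9,\rho,\rho'$. Put $\mathsf{Left}=\bigvee_jl_j$ and $\mathsf{Right}=\rho\vee\rho'$. For formulae $\theta$ implying $\mathsf{Left}$ and $\theta'$ implying $\mathsf{Right}$, define

$$\mathsf{Diff}(\theta,\theta')=\mathsf{Few}\big((\mathsf{Left}\wedge\neg\theta)\vee\theta'\big)\vee\mathsf{Few}\big((\mathsf{Right}\wedge\neg\theta')\vee\theta\big).$$

Let $\varphi=\varphi_0\wedge\mathsf{Mark}$. Let $\psi$ be the disjunction of $\mathsf{Miss}$ and the formulae $\mathsf{Tab}(\beta)\wedge\mathsf{Diff}(\theta,\theta')$ given by the following rows.

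| $\beta$ expresses | $\theta$ | $\theta'$ |
|---|---|---|
| no restriction | $\bot$ | $\bot$ |
| no restriction | $l_j\wedge\mathsf{Eq}^0_1$, for each $j\le6$ | $\rho\wedge\mathsf{Eq}^0_1$ |
| $y_1=0$ | $l_j$, for each $j\ge7$ | $\rho\wedge\mathsf{Eq}^0_1$ |
| $y_2=y_1+1$ | $(l_1\vee l_2\vee l_3)\wedge\mathsf{Eq}^0_1$ | $\rho\wedge\mathsf{Eq}^0_2$ |

For $0\le y<D$, let $L_{j,y}$ and $R_y$ count the items $u$ with $x_u^0=y$ that have colour $l_j$ and $\rho$, respectively.

Take a $k$-counterexample, which must be full. Fix a row and a tuple satisfying its $\beta$, and store the tuple by Lemma 7(1). The two arguments of $\mathsf{Few}$ partition the items satisfying $\mathsf{Left}\vee\mathsf{Right}$, of which there are at most $2K-2$. The modifications in Lemma 3(2) preserve $\mathsf{Tab}(\beta)$, so both parts have at least $K-1$ elements. Hence both have exactly $K-1$.

The first row now says that exactly $K-1$ items satisfy $\mathsf{Left}$. Each other row says that $\theta$ and $\theta'$ select equally many items:

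$$L_{j,y}=R_y\quad(j\le6),\qquad\sum_yL_{j,y}=R_0\quad(j\ge7),$$

$$L_{1,y}+L_{2,y}+L_{3,y}=R_{y+1}\quad(y<D-1).$$

It follows that $R_y=3^yR_0$, and therefore

$$K-1=6\sum_{y<D}3^yR_0+3R_0=3^{D+1}R_0 .$$

Conversely, suppose $K-1=3^{D+1}R_0$ for an integer $R_0$, which is necessarily positive. Choose items satisfying the displayed equations. Add one item of each marked colour and $K-1-\sum_yR_y\ge0$ items of colour $\rho'$. There are $2K$ items, and $4^\ell\le2K$, so the standard sketch is $k$-realizable.

By Lemma 7(2), in any realization satisfying the formula $\mathsf{Tab}(\beta)$ of a row, both arguments of $\mathsf{Few}$ select exactly $K-1$ items. By Lemma 3(1), the formula $\mathsf{Diff}$ of that row is false. So the sketch is a counterexample.

The instance thus fails iff $2^{k+2}\equiv1\pmod{3^{D+1}}$. Since $2$ is a primitive root modulo every power of $3$, its order modulo $3^{D+1}$ is $2\cdot3^D$. ∎

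## 6 Further Remarks

We have shown that the small bound on fresh actions available for validity in DPL has no counterpart for conservativity. An unused action can destroy conservativity, and the next one can restore it, indefinitely. The dependence is always ultimately periodic, so it remains possible to certify an extension against every finite set of additional actions.

The periodic behaviour does not depend on giving $\chi$ spare propositions. In the counterexamples of Theorem 1, the items can instead be told apart by attaching $a$-paths of different lengths to them. Our upper bounds do use spare propositions, through Lemma 1, and we do not claim them when $\chi$ is confined to the propositions of $\varphi$.

The lower bounds of Section 5 rely on the deontic predicates. We leave open the exact complexity of global conservativity without them, as well as the shape of spectra for the temporal extension of DPL.

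## References

[1] E. Börger, E. Grädel & Y. Gurevich (1997): *The Classical Decision Problem*. Springer.

[2] P. F. Castro & T. S. E. Maibaum (2009): Deontic Action Logic, Atomic Boolean Algebras and Fault-Tolerance. *Journal of Applied Logic* 7(4), pp. 441–466.

[3] P. F. Castro & T. S. E. Maibaum (2014): Automated Reasoning over Deontic Action Logics with Finite Vocabularies. *LAFM 2013*, EPTCS. arXiv:1401.0969.

[4] A. Durand, R. Fagin & B. Loescher (1998): Spectra with Only Unary Function Symbols. *CSL 1997*, Springer.

[5] F. Eisenbrand & G. Shmonin (2006): Carathéodory Bounds for Integer Cones. *Operations Research Letters* 34(5), pp. 564–568.

[6] S. Ghilardi, C. Lutz, F. Wolter & M. Zakharyaschev (2006): Conservative Extensions in Modal Logic. *Advances in Modal Logic* 6, pp. 187–207.

[7] J. C. Jung, C. Lutz, M. Martel, T. Schneider & F. Wolter (2017): Conservative Extensions in Guarded and Two-Variable Fragments. *ICALP 2017*.

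[8] J. C. Jung & J. Kołodziejski (2025): The Complexity of Defining and Separating Fixpoint Formulae in Modal Logic. arXiv:2509.24583.

[9] L. Kuijer, T. Tan, F. Wolter & M. Zakharyaschev (2025): Separation and Definability in Fragments of Two-Variable First-Order Logic with Counting. arXiv:2504.20491.

[10] V. Kuncak & M. Rinard (2007): Towards Efficient Satisfiability Checking for Boolean Algebra with Presburger Arithmetic. *CADE-21*, Springer.

[11] A. Kurucz, F. Wolter & M. Zakharyaschev (2023): Deciding the Existence of Interpolants and Definitions in First-Order Modal Logic. arXiv:2303.04598.

[12] C. Lutz & F. Wolter (2011): Foundations for Uniform Interpolation and Forgetting in Expressive Description Logics. *IJCAI 2011*.

[13] L. Pottier (1991): Minimal Solutions of Linear Diophantine Systems: Bounds and Algorithms. *RTA 1991*, Springer, pp. 162–173.

[14] J. von zur Gathen & M. Sieveking (1978): A Bound on Solutions of Linear Integer Equalities and Inequalities. *Proceedings of the AMS* 72(1), pp. 155–158.

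[15] W. M. Turski & T. S. E. Maibaum (1987): *The Specification of Computer Programs*. Addison-Wesley.
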